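# Exact Impulse Rates for Local Exponential Stabilization of Generic Nonlinear Systems with Actuation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often impulses must be applied to make an equilibrium locally exponentially stable with a prescribed decay rate. The plant and the impulse map are fixed and $C^1$, the actuation delay is a positive constant, at most one impulse is pending at a time, and the linearization satisfies a generic rank condition. The answer depends on an integer $\ell$, the least order of a compound of the linearization that has an invariant cone. Some event trigger achieves a given impulse rate if and only if some periodic schedule of at most that rate has fewer than $\ell$ Floquet multipliers violating the decay requirement. Time triggering at a positive rate is governed instead by the geometric mean of the $\ell$ largest multipliers. Event triggering therefore cannot lower the optimal rate when $\ell=1$. When $\ell$ equals the state dimension, it strictly lowers every finite positive time-triggered optimum. Boundedly many impulses suffice exactly when the plant has fewer than $\ell$ modes that decay too slowly. In that case, periodic event detection and delay jitter of total size $\varepsilon$ require a rate of only $O(1/\ln(1/\varepsilon))$.

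## I. Introduction

An impulsive controller acts on a plant through instantaneous jumps of the state [2], so its cost is naturally measured by the number of jumps. Event triggering aims to reduce this number by letting the state decide when to act [3]. Zhang and Braverman [1] treated a delay between each event and its impulse. They triggered an event when a Lyapunov function meets a decaying threshold, and bounded the inter-event times from below. Their approach has been extended to discrete-time systems [4] and to networks [5].

These results are sufficient conditions, and the comparison with time triggering in [1] is a comparison of two sufficient conditions. It leaves open how many impulses are needed, and whether the best trigger needs fewer than the best fixed schedule.

Strict improvements over periodic control are known for stochastic costs [6], [7]. Near-maximal sampling intervals can be computed from abstractions of a reference trigger [8]. For switched linear systems, [9], [10] bound the best decay under state-dependent switching by singular values and determinants. For open-loop switching, Bochi and Morris [11] identify the best decay obtainable *after arbitrarily small perturbations of the matrix set* as a geometric mean over the first dominated block. For bilinear systems, stabilization has been related to Floquet exponents over control sets [12].

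We consider local exponential stabilization of the model of [1], with $C^1$ data, a positive delay, and a generic rank condition (Assumption 1). The contributions are as follows.

(a) Theorem 1 gives a necessary and sufficient condition for a given impulse rate to be achievable by *any* event trigger. It includes the case of boundedly many impulses. Neither a small delay nor a contracting impulse is assumed.

(b) Theorem 2 does the same for fixed schedules at positive rates. Theorem 3 compares the two optima. For planar systems with a finite positive time-triggered optimum, event triggering lowers the rate if and only if the linearization has no invariant cone.

(c) Theorem 4 measures the cost of periodic detection and delay jitter. It gives the sharp constant when there is one slow mode, its eigenvalue is nonzero, $\ell\ge2$, a nondegeneracy condition holds, and the sampling period is at most of the order of the jitter.

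Several tools come from earlier work. Lemmas 3–5 are concrete forms of the flag-type theory of San Martin and Tonelli [13]; see [14] for its relation to cones and [15] for related lower bounds. Lemma 2 is in the spirit of [16]. We prove all of them directly. Steering onto a stable manifold is the idea of [17], and the loss of timing information through unknown delays was studied in [18].

*Notation.* The singular values of $X\in\mathbb R^{n\times n}$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $d_j(X)$ is its leading principal minor of order $j$. The compound $X^{(j)}$ is the matrix of all minors of order $j$. Thus $(XY)^{(j)}=X^{(j)}Y^{(j)}$, $\|X^{(j)}\|=\sigma_1\cdots\sigma_j$, and $d_j(X)=\mathbf e^TX^{(j)}\mathbf e$, where $\mathbf e$ is the first basis vector of the compound space. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix.

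## II. Preliminaries

Let $n\ge2$ and $\tau>0$. The system is

$$
\dot x(t)=f(x(t)),\quad t\ne t_k+\tau,\qquad \Delta x(t_k+\tau)=g(x(t_k)),\qquad x(0)=x_0 .\tag{1}
$$

Here $f$ and $g$ are $C^1$ near $0\in\mathbb R^n$ and vanish at $0$, and $x$ is right continuous. The event sequence may be finite or infinite. As in [1], it satisfies $t_1\ge0$ and $t_{k+1}\ge t_k+\tau$, which excludes Zeno behavior. Let $\mathcal N(t)$ be the number of events in $[0,t]$.

**Definition 1.** Let $b,r\ge0$. System (1) is *$(b,r)$-stabilizable by event triggering* if there are $\beta>b$ and $C,R>0$ such that every $x_0$ with $\|x_0\|<R$ has an event sequence for which

$$
\|x(t)\|\le Ce^{-\beta t}\|x_0\|,\qquad \mathcal N(t)\le C+rt\qquad(t\ge0).\tag{2}
$$

It is *$(b,r)$-stabilizable by time triggering* if one sequence serves all such $x_0$. The infima of the feasible $r$ are denoted by $r_E(b)$ and $r_T(b)$, with $\inf\emptyset=\infty$.

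Since (1) is deterministic, the first notion covers all triggers, including those with memory or a clock. Put

$$A=Df(0),\qquad G=Dg(0),\qquad M=e^{A\tau}+G,$$

and order the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ by decreasing real part.

**Assumption 1.** The matrix $M$ is invertible, and $I$ and the matrices $A_k=M^{-k}AM^k$, $k\ge0$, generate $\mathbb R^{n\times n}$ as a Lie algebra.

**Remark 1.** Suppose that $M$ is invertible, the ratios $m_i/m_j$ ($i\ne j$) of its eigenvalues are pairwise distinct, and $A,M$ have no common nontrivial invariant subspace in $\mathbb C^n$. Then Assumption 1 holds. Indeed, in an eigenbasis of $M$, a Vandermonde argument puts every matrix unit $E_{ij}$ with $i\neq j$ and $a_{ij}\ne0$ in the complex span of the $A_k$. These pairs $(i,j)$ form a strongly connected graph, so brackets give all traceless matrices.

Every nonscalar $A$ has a real basis in which no off-diagonal entry vanishes, so such an $M$ exists. Hence, for every nonscalar $A$ and every $\tau$, Assumption 1 holds for all $G$ outside a proper algebraic set. It fails when $G$ commutes with $A$.

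**Definition 2.** The pair $(A,M)$ is *$j$-positive* if some proper cone is invariant under all $(e^{At})^{(j)}$, $t\ge0$, and under one of $\pm M^{(j)}$. The *cone index* $\ell$ is the least such $j$.

Every pair is $n$-positive, so $1\le\ell\le n$.

A *pattern* is a list $w=(s_0,\dots,s_k)$ of nonnegative waiting times. Consecutive waits are separated by an event and its delay. The number of events, the duration, and the linearized transition matrix are

$$N(w)=k,\qquad T(w)=k\tau+\sum_i s_i,\qquad P_w=e^{As_k}M\cdots e^{As_1}Me^{As_0}.$$

We write $vw$ for $w$ followed by $v$, so $P_{vw}=P_vP_w$. The eigenvalues $\zeta_1(w),\dots,\zeta_n(w)$ of $P_w$, ordered by decreasing modulus, are the Floquet multipliers of the schedule that repeats $w$.

Let $\Psi_w(x_0)$ be the state of (1) at the end of $w$. It is continuous in $w$ for fixed $N(w)$. Uniformly over patterns of bounded duration, Gronwall's inequality gives $\|x(t)\|=O(\|x_0\|)$ during the pattern, and

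$$\Psi_w(x_0)=P_wx_0+o(\|x_0\|).\tag{3}$$

Let $\Sigma$ be the set of matrices having a neighborhood on which $Q=c(Q)P_{w(Q)}$, where $c>0$ and $w$ are continuous and $N(w(Q))$ is constant. This set is open. If $X\in\Sigma$, then $cP_uXP_v\in\Sigma$ for all $c>0$ and all patterns $u,v$. In particular, $\Sigma$ is a semigroup. On a compact subset of $\Sigma$, the quantities $c$, $1/c$ and $T(w)$ can be chosen bounded.

Assumption 1 is in force from now on.

**Lemma 1.** *The set $\Sigma$ contains a matrix $H$ with distinct positive eigenvalues.*

*Proof.* We have $cP_w=M^kF_k(c,s)$, where $F_k(c,s)=ce^{s_kA_k}\cdots e^{s_0A_0}$. Allow all real $s_i$, and choose $k$ and a point where the rank of $DF_k$ is largest among all $k$ and all points. A small neighborhood of this point is mapped onto a submanifold $Z$.

Let $X\in Z$ and $i>k$. With the additional variables set to zero, the range of $DF_i$ contains $T_XZ$ and $A_iX$. Maximality gives $A_iX\in T_XZ$, and also $X\in T_XZ$. Therefore $BX\in T_XZ$ for every $B$ in the Lie algebra generated by $I$ and the $A_i$, $i>k$. This algebra is conjugate to that of Assumption 1, so the rank is $n^2$.

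By analyticity, the rank is $n^2$ at some point with all $s_i>0$. A local right inverse there shows that $\Sigma\ne\emptyset$. Choose an element of $\Sigma$ with simple eigenvalues whose arguments are rational multiples of $\pi$. One of its powers is diagonalizable with positive eigenvalues, and a small perturbation makes them distinct. ∎

We use coordinates in which $H=\operatorname{diag}(h_1,\dots,h_n)$, with $h_1>\dots>h_n>0$. Fix a closed cube $\mathcal O\subset\Sigma$ centered at $H$ on which $w(Q)$ is continuous.

Below, $L$ and $U$ denote unit lower and unit upper triangular matrices. As $m\to\infty$, we have $H^mLH^{-m}\to I$ and $H^{-m}UH^m\to I$. Consequently,

$$H^mL\in\Sigma\quad\text{and}\quad UH^m\in\Sigma\qquad\text{for all large }m,\tag{4}$$

uniformly for $L,U$ in compact sets. We also use the polynomials

$$\phi_Y(Q,Q')=\mathbf e^TQ^{(j)}Y\,Q'^{(j)}\mathbf e .$$

Evaluation at permutation matrices shows that $\phi_Y\not\equiv0$ when $Y\ne0$.

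**Lemma 2.** *There is $K$ such that, for every invertible $X$, there are patterns $u,v$ of duration at most $K$ for which $D=P_uXP_v$ is diagonal and*

$$K^{-1}\sigma_j(X)\le|D_{jj}|\le K\sigma_j(X),\qquad j=1,\dots,n .$$

*Proof.* Let $Y_j$ range over the matrices of size $\binom nj$ and norm one. The maximum of $\prod_j|\phi_{Y_j}|$ on $\mathcal O^2$ is positive, and by compactness it has a positive lower bound. Each factor is also bounded above. Taking $Y_j=X^{(j)}/\|X^{(j)}\|$, we find $Q,Q'\in\mathcal O$ such that every $|d_j(QXQ')|$ is within a fixed factor of $\|X^{(j)}\|$.

Gaussian elimination gives $QXQ'=LD'U$ with $D'_{jj}=d_j/d_{j-1}$. The entries in column $j$ of $L$ and row $j$ of $U$ are minors of order $j$ divided by $d_j$, so they are bounded independently of $X$. Now

$$(H^mL^{-1}Q)\,X\,(Q'U^{-1}H^m)=H^mD'H^m .$$

By (4), for one fixed $m$ the outer factors lie in a fixed compact subset of $\Sigma$. ∎

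**Lemma 3.** *The pair $(A,M)$ is $j$-positive if and only if $d_j$ has no zero in $\Sigma$. In that case there is $c>0$ such that*

$$\|P_we_1\|\ge c\,\sigma_j(P_w)\qquad\text{for every pattern }w.\tag{5}$$

*Proof.* We use the limit

$$(H^m)^{(j)}/(h_1\cdots h_j)^m\to\mathbf e\mathbf e^T.\tag{6}$$

Suppose that a proper cone is invariant under the compound flow and under $\varsigma M^{(j)}$, where $\varsigma=\pm1$. It is invariant under each $\varsigma^{N(w)}P_w^{(j)}$ and, by (6) with even $m$, under $\mathbf e\mathbf e^T$. Hence it is invariant under $\varsigma^{N(w)}d_j(P_w)\mathbf e\mathbf e^T$. A nonzero matrix and its negative cannot both preserve a proper cone, so $\varsigma^{N(w)}d_j(P_w)\ge0$.

For $Y=P_w^{(j)}$, it follows that $\phi_Y(Q,Q')=d_j(QP_wQ')$ does not change sign on $\mathcal O^2$. It is affine in each entry of $Q$ and $Q'$ separately, so its mean over $\mathcal O^2$ equals its value at the center. Thus

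$$(h_1\cdots h_j)^2|d_j(P_w)|=\operatorname{mean}_{\mathcal O^2}|\phi_Y| .$$

The right side is a norm in $Y$. Hence $|d_j(P_w)|\ge c\,\sigma_1(P_w)\cdots\sigma_j(P_w)>0$. Inequality (5) follows from $|d_j(P_w)|\le\|P_we_1\|\,\sigma_1(P_w)\cdots\sigma_{j-1}(P_w)$.

Conversely, suppose that $d_j\ne0$ on $\Sigma$. Since $HP_w\in\Sigma$, we have $d_j(P_w)\ne0$ for every $w$. By connectedness, its sign $\varsigma_k$ depends only on $k=N(w)$, and $\varsigma_0=1$. Let $k_0=N(w(H))$. Applying (6) to $d_j(P_vH^mP_w)$ gives $\varsigma_{k+k'+mk_0}=\varsigma_k\varsigma_{k'}$ for large $m$. The same identity for the pair $(k+k',0)$ yields $\varsigma_{k+k'}=\varsigma_k\varsigma_{k'}$, so $\varsigma_k=\varsigma_1^k$.

The closed convex cone

$$\{\xi:\ \varsigma_1^{N(w)}\mathbf e^TP_w^{(j)}\xi\ge0\ \text{ for all }w\}$$

has the required invariance and contains all vectors $\varsigma_1^{N(v)}P_v^{(j)}\mathbf e$. These vectors span the space, and the defining covectors span its dual, because no $\phi_Y$ with $Y\neq0$ vanishes on $\mathcal O^2$. The cone is therefore proper. ∎

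**Lemma 4.** *If $(A,M)$ is not $j$-positive, then $\Sigma$ contains a monomial matrix with permutation $(j\ \,j{+}1)$. Hence every permutation fixing $\ell+1,\dots,n$ is realized by a monomial matrix in $\Sigma$.*

*Proof.* By Lemma 3, some $X\in\Sigma$ has $d_j(X)=0$. The set $\{d_j=0\}$ is a polynomial image of a Euclidean space: write the leading block as a product of a $j\times(j-1)$ and a $(j-1)\times j$ matrix. The permutation matrix of $(j\ \,j{+}1)$ shows that no $d_i$ with $i\ne j$ vanishes identically on this set. Since $\Sigma$ is open, we may assume $d_i(X)\ne0$ for all $i\ne j$.

Every invertible matrix factors as $X=L\Pi U$ with $\Pi$ monomial [19, §3.5], and $d_i(X)=d_i(\Pi)$. The permutation of $\Pi$ thus preserves $\{1,\dots,i\}$ exactly when $i\ne j$, so it is $(j\ \,j{+}1)$. By (4),

$$H^m\Pi H^m=(H^mL^{-1})X(U^{-1}H^m)\in\Sigma$$

for large $m$. The last assertion follows by taking products, with $H$ realizing the identity. ∎

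**Remark 2.** The index can be read from periodic schedules. Call $w$ *$j$-oscillatory* if $\zeta_j(w)=\overline{\zeta_{j+1}(w)}$ is nonreal and no other multiplier has that modulus. For $j<n$, the pair is $j$-positive if and only if no pattern is $j$-oscillatory.

Indeed, a matrix preserving a proper cone has its spectral radius as an eigenvalue [20, Ch. 1]. This fails for $\pm P_w^{(j)}$ when $w$ is $j$-oscillatory. Conversely, for large $m$, the matrix $(H^m\Pi H^m)^2$ in the last proof is diagonal, with equal entries in positions $j,j+1$ and otherwise strictly decreasing moduli. A small rotation in that coordinate plane gives a $j$-oscillatory pattern.

**Lemma 5.** *Let $F$ be a subspace of codimension less than $\ell$. There are $p\in F\setminus\{0\}$ and $K,\varrho>0$ with the following property. For each unit vector $\xi$, there are a sign and a continuous map $z\mapsto(c_z,w_z)$ on $\{z\in\mathbb R^n:\|z\|\le\varrho\}$ such that*

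$$c_zP_{w_z}\xi=\pm(p+z),\qquad K^{-1}\le c_z\le K,\qquad T(w_z)\le K .$$

*Proof.* We may assume that the codimension is $\ell-1$. Choose $Q'\in\mathcal O$ such that $Q'^{-1}F$ is complementary to $\operatorname{span}(e_1,\dots,e_{\ell-1})$. Then $Q'^{-1}F$ contains a vector $Ue_\ell$. For large $m$, the matrix $Q'UH^m\in\Sigma$ maps $e_\ell$ to a nonzero vector $p\in F$.

Given a unit vector $\xi_0$, choose $Q\in\mathcal O$ with $(Q\xi_0)_1\ne0$. Then $Q\xi_0$ is a multiple of some $Le_1$, and $H^mL^{-1}Q\in\Sigma$ maps $\xi_0$ into $\mathbb Re_1$ for large $m$. Lemma 4 provides a map from $\mathbb Re_1$ to $\mathbb Re_\ell$. Composing and scaling gives $X\in\Sigma$ with $X\xi_0=\pm p$.

For unit $\xi$ near $\xi_0$ and small $z$, the matrix $X+(\pm(p+z)-X\xi)\xi^T$ is near $X$ and maps $\xi$ to $\pm(p+z)$. The definition of $\Sigma$ gives $(c_z,w_z)$. Compactness of the sphere gives uniform constants. ∎

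## III. Continuous Event Detection

In this section, events may occur at arbitrary real times. The main theorem says that their timing can compensate for exactly $\ell-1$ slow or unstable Floquet modes.

**Theorem 1.** *Let Assumption 1 hold and let $b,r\ge0$. System (1) is $(b,r)$-stabilizable by event triggering if and only if some pattern $w$ satisfies*

$$N(w)\le rT(w)\qquad\text{and}\qquad|\zeta_\ell(w)|<e^{-bT(w)}.\tag{7}$$

*In particular, (2) can be achieved with a bounded total number of impulses if and only if $\operatorname{Re}\lambda_\ell<-b$.*

*Proof.* *Necessity for $r>0$.* Fix a unit vector $\xi$ and $T_*>0$, and start (1) at a small positive multiple of $\xi$. Stop at time $T_*$ or, if an earlier event is still pending, just after its impulse. By (2) and (3), the pattern $w$ followed so far satisfies

$$T_*\le T(w)\le T_*+\tau,\qquad N(w)\le C+rT_*,\qquad\|P_w\xi\|\le(C+1)e^{-\beta T(w)}.\tag{8}$$

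For $\xi=e_1$, inequality (5) gives $\sigma_\ell(P_w)=O(e^{-\beta T_*})$.

Apply Lemma 2 to $e^{As}P_w$, where $s=(C+2K/\tau)/r$. The resulting diagonal matrix is $P_{w'}$ for a pattern with $N(w')\le rT(w')$ and $T(w')=T_*+O(1)$. Its entries in positions $\ell,\dots,n$ are $O(e^{-\beta T_*})$. Since $\beta>b$, the pattern $w'$ satisfies (7) for large $T_*$.

*Necessity for $r=0$.* Let $x_0\to0$ along the direction $e_1$. There are at most $C$ events. Along a subsequence, their number is constant and each event time converges in $[0,\infty]$. The finite limits define a pattern $v$, and (2), (3) give $\|e^{At}P_ve_1\|\le Ce^{-\beta t}$ for all $t>0$. By (5) and the invertibility of $P_v$, we get $\sigma_\ell(e^{At})=O(e^{-\beta t})$. Hence $\operatorname{Re}\lambda_\ell\le-\beta<-b$, which is (7) for a pattern without events.

*Sufficiency for $r>0$.* Choose $b<\beta<\beta'$ with $|\zeta_\ell(w)|<e^{-\beta'T(w)}$. Let $F$ be the real spectral subspace of $P_w$ for the eigenvalues of modulus at most $|\zeta_\ell(w)|$. Its codimension is less than $\ell$.

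Given a unit vector $\xi$, form a pattern $W$ as follows: steer $\xi$ into $F$ by Lemma 5, repeat $w$ a total of $m$ times, and wait for $K/(r\tau)$. Then $N(W)\le rT(W)$ and, for large $m$,

$$\|P_W\xi\|=O(e^{-\beta'mT(w)})\le\tfrac14e^{-\beta T(W)} .$$

By compactness, there are finitely many such patterns $W_i$ and a partition of the unit sphere into sets $S_i$ with

$$\|P_{W_i}\xi\|\le\tfrac12e^{-\beta T(W_i)}\qquad(\xi\in S_i).\tag{9}$$

By (3), $\|\Psi_{W_i}(x)\|<e^{-\beta T(W_i)}\|x\|$ for all small $x\ne0$ with direction in $S_i$.

Put $a=\|x_0\|>0$ and use the following trigger.

> Whenever no pattern is running and $\|x(t)\|\ge ae^{-\beta t}$, start the pattern $W_i$ for which $x(t)/\|x(t)\|\in S_i$.

Each pattern starts on the threshold and ends below it. The patterns have bounded durations and satisfy $N(W_i)\le rT(W_i)$. This proves (2).

*Sufficiency for $r=0$.* Here $\operatorname{Re}\lambda_\ell<-b$. Choose $\beta>b$ such that no eigenvalue of $A$ has real part in $[-\beta,-b)$. Let $F$ be the spectral subspace for real parts below $-b$, and let $\pi$ be the spectral projection with kernel $F$. The codimension of $F$ is less than $\ell$.

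The strong stable manifold theorem [21, Ch. IX] provides a continuous map $\psi$ from a neighborhood of $0$ in $F$ to the range of $\pi$, with $\psi(y)=o(\|y\|)$. Solutions of $\dot x=f(x)$ starting on its graph near $0$ satisfy $\|x(t)\|\le Ce^{-\beta t}\|x(0)\|$. The graph is the zero set of

$$\Phi(x)=\pi x-\psi(x-\pi x)=\pi x+o(\|x\|).$$

Apply Lemma 5 with $\xi=x_0/\|x_0\|$ and $z$ in the range of $\pi$. By (3),

$$\pm c_z\,\Phi(\Psi_{w_z}(x_0))/\|x_0\|=z+o(1)$$

as $x_0\to0$, uniformly in $\xi$ and $\|z\|\le\varrho$. The left side is continuous in $z$, so Brouwer's theorem gives a zero when $x_0$ is small. The state thus reaches the manifold within time $K$, after at most $K/\tau$ impulses. No further impulse is needed. ∎

The trigger above uses the threshold of [1], but each crossing starts a pattern from a finite table instead of a single impulse.

A fixed schedule cannot aim the state at the fast modes. It can only average the first $\ell$ modes.

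**Theorem 2.** *Let Assumption 1 hold, $b\ge0$ and $r>0$. System (1) is $(b,r)$-stabilizable by time triggering if and only if some pattern $w$ satisfies*

$$N(w)\le rT(w)\qquad\text{and}\qquad|\zeta_1(w)\cdots\zeta_\ell(w)|^{1/\ell}<e^{-bT(w)}.\tag{10}$$

*Proof.* For a fixed schedule, one pattern satisfies (8) for all $\xi$. Appending a wait $C/r$ gives (10) when $T_*$ is large.

Conversely, let (10) hold. By Gelfand's formula, there is $\beta'>b$ such that

$$\gamma_m:=\sigma_1(P_w^m)\cdots\sigma_\ell(P_w^m)=O(e^{-\ell\beta'mT(w)}).$$

Let $D_m$ be the diagonal matrix obtained from $P_w^m$ by Lemma 2. Let $\Pi\in\Sigma$ be monomial with permutation $(1\,2\cdots\ell)$. Then $(\Pi D_m)^\ell$ is diagonal. Its first $\ell$ entries are $O(\gamma_m)$, and its $j$th entry for $j>\ell$ is $O(\sigma_j(P_w^m)^\ell)=O(\gamma_m)$.

Up to a fixed scalar, this matrix belongs to a pattern with $\ell mN(w)+O(1)$ events and duration $\ell mT(w)+O(1)$. Appending a bounded wait gives a pattern $W$ with $N(W)\le rT(W)$. For $b<\beta<\beta'$ and large $m$, we have $\|P_W\|\le\frac12e^{-\beta T(W)}$. By (3), repeating $W$ gives (2). ∎

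To compare the two optima, put

$$\alpha=\operatorname{tr}A+nb,\qquad\kappa=\tau\operatorname{tr}A-\ln|\det M| .$$

Every pattern satisfies

$$\ln|\det P_w|+nbT(w)=\alpha T(w)-\kappa N(w).\tag{11}$$

**Theorem 3.** *Let Assumption 1 hold and $b\ge0$.*

*(i) If $\ell=1$, then $r_E(b)=r_T(b)$.*

*(ii) If $\ell=n$, then*

$$r_T(b)=\begin{cases}0,&\alpha<0,\\ \alpha/\kappa,&\alpha\ge0\text{ and }\kappa>\alpha\tau,\\ \infty,&\text{otherwise},\end{cases}$$

*and $r_E(b)<r_T(b)$ whenever $0<r_T(b)<\infty$.*

*(iii) If $\ell=n$ and $0<r_E(b)<\infty$, then*

$$r_E(b)=\max\frac{\mu+b}{\mu\tau-\ln\rho}.\tag{12}$$

*The maximum is over $\mu\in\mathbb R$ and $0<\rho<e^{\mu\tau}$ for which some norm $V$ satisfies*

$$V(e^{At}x)\ge e^{\mu t}V(x),\qquad V(Mx)\ge\rho V(x)\qquad(t\ge0,\ x\in\mathbb R^n).\tag{13}$$

*Proof.* (i) Conditions (7) and (10) coincide.

(ii) The formula follows from Theorem 2 and (11), since $N(w)/T(w)$ ranges over $[0,1/\tau]$.

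Now let $\alpha>0$ and $\kappa>\alpha\tau$. Take a pattern $u$ with $P_u$ proportional to $H$, and put $\gamma=\frac1n\ln\det H-\ln h_n>0$. Back-to-back impulses decrease $\alpha T-\kappa N$, and waiting increases it continuously. We can therefore choose $v$ with

$$0<\alpha T(uv)-\kappa N(uv)<n\gamma .$$

Let $D_m$ be obtained from $P_v^m$ by Lemma 2. The diagonal matrix $P_u^mD_m$ belongs to a pattern $w_m$ of duration $mT(uv)+O(1)$, whose rate tends to $N(uv)/T(uv)<\alpha/\kappa$. Since $\sigma_n\le|\det|^{1/n}$, its last entry is $O(e^{-\gamma m}|\det P_{uv}|^{m/n})$. By (11), $|\zeta_n(w_m)|e^{bT(w_m)}\to0$. Theorem 1 gives $r_E(b)<\alpha/\kappa$.

(iii) If (13) holds and $\nu=\mu\tau-\ln\rho$, then $|\zeta_n(w)|\ge e^{\mu T(w)-\nu N(w)}$. Theorem 1 gives $r_E(b)\ge(\mu+b)/\nu$.

For the converse, write $r=r_E(b)$ and consider the points

$$\big(N(w)-rT(w),\ \ln|(P_w)_{nn}|+bT(w)\big)$$

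for all patterns with diagonal $P_w$. This set is closed under addition and, by Theorem 1, misses the open negative quadrant. By rational approximation, so does the convex cone it generates. Hence some nonzero $(\nu,\nu')\ge0$ has nonnegative inner product with all these points.

Lemma 2 applied to $e^{At}$ with large $t$ gives a point with negative first coordinate. Thus $\nu'>0$, and we take $\nu'=1$. With $\mu=\nu r-b$, Lemma 2 now gives $c>0$ such that

$$\sigma_n(P_w)\ge c\,e^{\mu T(w)-\nu N(w)}\qquad\text{for every }w .$$

Therefore $V(x)=\sup_we^{\mu T(w)-\nu N(w)}\|P_w^{-1}x\|$ is a norm. Restricting the supremum to patterns $vw$ shows that $V(P_vx)\ge e^{\mu T(v)-\nu N(v)}V(x)$. This is (13) with $\rho=e^{\mu\tau-\nu}$. If $\nu=0$, no pattern satisfies (7), contrary to $r<\infty$. So $\nu>0$ and $(\mu+b)/\nu=r$. ∎

**Remark 3.** For $n=2$, parts (i) and (ii) cover all cases. If $0<r_T(b)<\infty$, event triggering lowers the optimal rate exactly when no proper cone is invariant under the linearized flow and one of $\pm M$.

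**Remark 4.** The quotient in (12) is $1/\Gamma$, where $\Gamma$ is the inter-event bound of [1, Theorem 1]. In [1], however, $\mu>0$ and $\rho<e^{-b\tau}$ bound the growth of $V$ from *above*. If $V$ is a norm, every constant period in $[\tau,\Gamma)$ then works too, so $r_T(b)\le1/\Gamma$. In the setting of Theorem 3(iii), the true event-triggered optimum is given by the same quotient with both Lyapunov inequalities reversed.

## IV. Periodic Event Detection

We now allow the state to be read, and events to occur, only at multiples of $\delta$. The value $\delta=0$ means continuous detection. We also let the $k$th impulse arrive at $t_k+\tau-\theta_k$, where $\theta_k\in[0,\eta]$ is unknown at time $t_k$ and $\eta<\tau$. The spacing $t_{k+1}\ge t_k+\tau$ is retained.

Let $r^*=r^*(b;\delta,\eta)$ be the infimum of the $r$ for which a causal trigger achieves (2) for all sequences $\{\theta_k\}$. Put $\varepsilon=\delta+\eta$.

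In the linearization, $M$ is replaced by $e^{A\tau}+e^{A\theta_k}G=M+O(\eta)$, and (3) remains uniform. A pattern is placed on the sampling grid by lengthening each wait by at most $\delta$. For patterns of bounded duration, both effects change the transition matrix by $O(\varepsilon)$.

The sharp constant needs one more hypothesis. In it, $y_1(x),y_2(x),y_3(x)$ denote the spectral components of $x$ for $\lambda_1$, for $\{\lambda_2,\bar\lambda_2\}$, and for the remaining eigenvalues.

**Assumption 2.** We have $\ell\ge2$ and $\operatorname{Re}\lambda_2<-b<\lambda_1$. The eigenvalue $\lambda_2$ is simple, and only $\lambda_2,\bar\lambda_2$ have its real part. The invariant plane of $A$ belonging to $\{\lambda_1,\lambda_2\}$ if $\lambda_2$ is real, or to $\{\lambda_2,\bar\lambda_2\}$ otherwise, contains a vector $x^*$ with

$$y_1(Mx^*)=0,\qquad y_1(MAx^*)\ne0,\qquad y_2(Mx^*)\ne0 .$$

For such an $A$, the vector $x^*$ exists for all $M$ outside a proper algebraic set.

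**Theorem 4.** *Let Assumption 1 hold and $b\ge0$. The following statements hold as $\varepsilon\to0^+$.*

*(i) $r^*\to r_E(b)$.*

*(ii) If $\operatorname{Re}\lambda_\ell<-b$, then $r^*=O(1/\ln(1/\varepsilon))$.*

*(iii) If $\delta>0$ and $\alpha>0$, then $r^*\ge(\alpha-o(1))/\ln(1/\delta)$. If $\eta>0$, $\lambda_1\ne0$ and $\operatorname{Re}\lambda_1>-b$, then $r^*\ge(\operatorname{Re}\lambda_1+b-o(1))/\ln(1/\eta)$.*

*(iv) Under Assumption 2, $r^*\le(\lambda_1+b+o(1))/\ln(1/\varepsilon)$. If also $\lambda_1\ne0$ and $\delta=O(\eta)$, then*

$$r^*\sim\frac{\lambda_1+b}{\ln(1/\eta)} .$$

*Proof.* Write $\Lambda=\ln(1/\varepsilon)$.

(i) Taking all $\theta_k=0$ shows that $r^*\ge r_E(b)$. For $r>r_E(b)$ and small $\varepsilon$, the patterns in (9), placed on the grid, satisfy (9) with $3/4$ in place of $1/2$. Their rates do not increase. Running them back to back gives (2).

(ii) Take $F$ and $\beta$ as in the last part of the proof of Theorem 1, and let $b<\beta_1<\beta$. Lemma 5 brings a unit state of the linearization within $O(\varepsilon)$ of a bounded vector of $F$, using at most $K/\tau$ impulses. Then wait for $t=\Lambda/(\|A\|+\beta)$, rounded up to the grid. The final norm is

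$$O(e^{-\beta t}+\varepsilon e^{\|A\|t})=O(e^{-\beta t}).$$

For small $\varepsilon$, this is at most $\frac12e^{-\beta_1T}$, where $T$ is the total duration. By (3), repeating this block gives (2) with rate at most $K/(\tau t)$.

(iii) The first bound uses the volume argument of [10]. Let $r$ be feasible with $0<r\delta<1$, and take all $\theta_k=0$. A pattern in (8) is determined by at most $C+rT_*$ grid points in $[0,T_*)$. As $T_*\to\infty$, the number of such patterns is at most

$$\exp\big((r\ln(e/(r\delta))+o(1))T_*\big).$$

Their ellipsoids $\{x:\|P_wx\|\le(C+1)e^{-\beta T(w)}\}$ cover the unit ball. By (11), each has volume $O(e^{(|\kappa|r-\alpha)T_*})$. Therefore

$$\alpha\le r\big(|\kappa|+1+\ln(1/r)+\ln(1/\delta)\big).$$

If $r\le\alpha/\ln(1/\delta)$, all terms except the last are $o(1)$. This proves the first bound.

For the second, let $q$ be a left eigenvector for $\lambda_1$ and choose $\xi$ with $q\xi\ne0$. Run the closed loop from a small multiple of $\xi$. Alongside it, run the linearization from $\xi$ with the same events and delays. Its modal coordinate $y=qx$ satisfies

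$$y(t_k+\tau)=e^{\lambda_1\tau}y(t_k)+e^{\lambda_1\theta_k}qGx(t_k).$$

Let $y^{0},y^{\eta}$ be the outcomes for $\theta_k=0,\eta$. Then

$$e^{\lambda_1\eta}y^{0}-y^{\eta}=(e^{\lambda_1\eta}-1)e^{\lambda_1\tau}y(t_k).$$

One outcome therefore has modulus at least $\chi|e^{\lambda_1\tau}y(t_k)|$, where

$$\chi=\frac{|e^{\lambda_1\eta}-1|}{|e^{\lambda_1\eta}|+1}\sim\frac{|\lambda_1|\eta}{2}.$$

Choose that delay at every event. At the stopping time $T$ used in (8), we get $|y(T)|\ge\chi^{C+rT}e^{T\operatorname{Re}\lambda_1}|q\xi|$. On the other hand, (2) and (3) give $|y(T)|=O(e^{-\beta T})$. Letting $T\to\infty$ yields $r\ln(1/\chi)\ge\operatorname{Re}\lambda_1+b$.

(iv) We first treat the linearization. Put $\omega=\operatorname{Re}\lambda_2$ and $\gamma=\lambda_1-\omega$. Choose a norm for which $|y_2(e^{At}x)|=e^{\omega t}|y_2(x)|$. Call a nonzero state *primed* if

$$|y_3|\le K_1|y_2|,\qquad\varepsilon|y_2|\le|y_1|\le K_1\varepsilon|y_2| ,$$

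and, when $\lambda_2$ is real, $y_1y_2$ has the same sign as at $x^*$. This property is invariant under nonzero scaling. The constant $K_1$ will be independent of $\varepsilon$.

*Every nonzero state can be primed with boundedly many impulses.* Apply Lemma 5 to $F=\{y_1=0\}$. After moving $p$ slightly within $F$ and shrinking $\varrho$, we may assume $y_2(p)\ne0$. Take $z$ along the eigenvector of $\lambda_1$, with $y_1(z)=\pm K'\varepsilon$. For a large fixed $K'$, this offset dominates the $O(\varepsilon)$ implementation error. With the appropriate sign and a large $K_1$, the result is primed.

*One impulse takes a primed state to another primed state.* By Assumption 2, there are $s_0>0$ and a bounded neighborhood $\mathcal U$ of $x^*$ with the following properties. For $x'\in\mathcal U$, the function $s\mapsto y_1(Me^{As}x')$ has a zero in $(-s_0/2,s_0/2)$. For $|s|\le s_0$, the modulus of its derivative, $|y_2(Me^{As}x')|$ and $|y_2(x')|$ are uniformly bounded away from zero.

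Let $x$ be primed and $\varepsilon$ small. At some time $t=\Lambda/\gamma+O(1)$, a multiple of $e^{At}x$ lies in $\mathcal U$:

- If $\lambda_2$ is real, wait until $y_1/y_2$ reaches its value at $x^*$.
- Otherwise, consider the last full turn of $y_2$ before $|y_1|/|y_2|$ reaches a small fixed constant. Take a moment in that turn when $y_2$ is parallel to $x^*$.

In both cases, $|y_3|/|y_2|$ at time $t$ tends to zero with $\varepsilon$.

Schedule the event at the nearby zero, shifted by $\pm K'\varepsilon$. On the scale of $\mathcal U$, the new $y_1$ has modulus comparable to $K'\varepsilon$ and the sign we choose. Rounding and jitter add an error $O(\varepsilon)$ that is independent of $K'$. The new $|y_2|$ is bounded away from zero, and the new state is bounded. Fixing first $K'$ and then $K_1$ large makes this state primed. The stage lasts $\Lambda/\gamma+O(1)$ and multiplies the norm by $O(e^{\omega\Lambda/\gamma})$.

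*The complete block.* Fix $m$ and $b<\beta<\beta'<-\omega$. Prime a unit state and perform $m$ stages. This takes time $T_1=m\Lambda/\gamma+O(1)$, with constants now depending on $m$. It leaves a primed state of norm

$$O(e^{\omega T_1})=O(\varepsilon^me^{\lambda_1T_1}).$$

Wait until $T=(m+1)\Lambda/(\lambda_1+\beta')$, rounded up to the grid. Since $0<\lambda_1+\beta'<\gamma$, we have $T-T_1\ge\Lambda/\gamma$ for small $\varepsilon$. The final norm is then

$$O(\varepsilon^{m+1}e^{\lambda_1T})=O(e^{-\beta'T})\le\tfrac12e^{-\beta T}.$$

For fixed $\varepsilon$ and $m$, all stages have bounded durations and transition matrices with bounded inverses. By (3), for small enough states of (1), the nonlinear error in each stage is at most $\varepsilon$ times the norm of its linear end state. It is thus absorbed in the errors already allowed.

Repeating the block gives

$$\limsup_{\varepsilon\to0}\Lambda r^*\le(\lambda_1+\beta')\,\frac{m+K/\tau}{m+1}.$$

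Let $m\to\infty$ and $\beta'\to b$. The final assertion follows from (iii). ∎

**Remark 5.** The jitter bound in (iii) uses neither Assumption 1 nor the value of $G$. So, when the asymptotic equality in (iv) holds, no redesign of the $C^1$ impulse map can improve the leading term.

## V. An Illustrative Example

Consider the chaotic plant of [1, Section V], with $\tau=0.05$ and $b=0.1$. Near the origin it is linear with the matrix $A$ below. We replace the time-varying gain of [1] by the constant gain $g(x)=Gx$:

$$A=\begin{bmatrix}0.25&-3.2&-3.2\\-3.2&0.1&-4.4\\-3.2&4.4&0\end{bmatrix},\qquad G=\begin{bmatrix}-1&0&0.4\\0&-1&0\\-0.4&0&-1\end{bmatrix}.$$

Since $\|I+G\|=2/5$, the estimate of [1] is unchanged. It guarantees at most $1/\Gamma\approx16$ impulses per unit time.

The characteristic polynomial of $A$ is $\lambda^3-0.35\lambda^2-1.095\lambda-3.816$. Thus $\lambda_1\approx1.935$ and $\lambda_{2,3}\approx-0.79\pm1.16i$. Further,

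$$M\approx\begin{bmatrix}0.0384&-0.1792&0.2566\\-0.1438&-0.0064&-0.2078\\-0.5788&0.2335&-0.0114\end{bmatrix}$$

has determinant approximately $-0.02895$ and eigenvalues approximately $0.084\pm0.434i$ and $-0.148$. Their six ratios are distinct.

A common eigenvector of $A$ and $M$ would be an eigenvector of $G$, hence a multiple of $e_2$ or $(1,0,\pm i)^T$. None of these is an eigenvector of $A$, and the same argument applies to the transposes. Remark 1 gives Assumption 1.

A single impulse is a $1$-oscillatory pattern, and a unit wait is $2$-oscillatory. Remark 2 gives $\ell=3$. Assumption 2 holds as well, because $M$ is invertible and does not preserve the stable plane of $A$.

Here $\alpha=0.65$ and $\kappa\approx3.56$, so the theorems give the following values.

| Scheme | Impulses per unit time |
|---|---|
| Guarantee of [1] | at most about $16$ |
| Infimum over fixed schedules (local) | $\alpha/\kappa\approx0.183$ |
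| Best event trigger (local) | $0$, with boundedly many impulses in total |
| Infimum with jitter $\eta\to0$ and $\delta=O(\eta)$ (local) | asymptotically $(\lambda_1+b)/\ln(1/\eta)$, with $\lambda_1+b\approx2.035$ |

Replacing $G$ by $4M-e^{A\tau}$ multiplies $M$ by $4$ and leaves Assumption 1 and $\ell$ unchanged. Now $\kappa<0$, so no fixed schedule achieves (2) at any impulse rate. Boundedly many event-triggered impulses still suffice.

## VI. Conclusions

Under a generic rank condition, the cone index $\ell$ determines what event triggering can achieve in local exponential stabilization by delayed impulses. Event triggers are limited by the $\ell$th Floquet multiplier of periodic schedules, and fixed schedules by the geometric mean of the first $\ell$. When boundedly many impulses suffice, the rate required by imperfect timing is at most of order $1/\ln(1/\varepsilon)$.

The constructions use compactness and give no explicit bounds on the overshoot, the region of attraction, or the size of the pattern table. For $1<\ell<n$, Theorems 1 and 2 characterize both optimal rates, but we do not claim that they always differ. Quantitative bounds and plants with state delays remain to be studied.
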